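# THE ASYMPTOTIC COST OF FABER AND OTHER POLYNOMIAL PRECONDITIONERS FOR A HELMHOLTZ MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from above and below the factor by which a fixed polynomial preconditioner changes the number of full GMRES iterations for the Helmholtz equation with the complex shifted Laplace (CSL) preconditioner. We treat finite differences on a square or cube with constant wavenumber, absorbing boundary conditions, a central point source, and exact CSL solves, in the limit of high wavenumber and small tolerance. The bounds are given by the two normal derivatives at the origin of a Green function. With the parameters of García Ramos, Sète, and Nabben, the Faber preconditioner of degree one saves between 43.7% and 44.6% of the iterations. For every bratwurst set, the Faber preconditioner of large fixed degree needs more than twice as many CSL solves as the CSL alone. With the same parameters, a damped Neumann polynomial of equal large degree needs less than half of the Faber iterations, and no polynomial of that degree needs less than 48%.

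## 1. Introduction

Let $A$ be a discrete Helmholtz operator with wavenumber $k$, let $A_\varepsilon$ be the complex shifted Laplacian with shift $\varepsilon=\beta k^2$, and set $B=AA_\varepsilon^{-1}$. This paper concerns GMRES for the system

$$B\,s(B)\,y=b, \tag{1.1}$$

where $s$ is a polynomial of degree $n$. One iteration costs $n+1$ solves with $A_\varepsilon$. The choice $s=1$ gives the CSL preconditioner alone.

The eigenvalues of $B$ lie in the disk $D=\{z:|z-\frac12|\le\frac12\}$ [12]. García Ramos, Sète, and Nabben [5] expand $1/z$ in Faber polynomials on a 'bratwurst' set adapted to $D$ and take a partial sum $s_n$ for $s$. They prove that $s_1(B)$ and $s_2(B)$ are nonsingular. Their evidence for faster convergence is experimental: $s_1$ saves 40% to 45% of the iterations in two dimensions, and thin bratwurst sets work best.

Inclusion of the Krylov spaces shows that no polynomial of degree $n$ divides the iteration count by more than $n+1$. We ask how much of this factor the Faber preconditioner achieves, and how much other polynomials can achieve.

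Cools and Vanroose [1] introduced damped Neumann polynomials for the CSL and found in experiments that the additional solves generally do not pay off. For other classes of matrices, polynomial preconditioners have been compared through Chebyshev approximation on sets that exclude the origin; see [3, 4] and the estimates for restarted GMRES in [6, 9]. That approach does not answer our question. The spectrum of $B$ fills out an arc through the origin as $k\to\infty$, so the limiting convergence factor is one. Moreover, $B$ is not normal, and comparing two upper bounds says nothing about the ratio of two iteration counts.

We compare the residuals directly, by converting the residual polynomial of one iteration into a better residual polynomial for the other. For the model problem of Section 2 with absorbing boundary conditions, fixed degrees, and the limit (3.8), we obtain the following.

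- The ratio of the iteration counts of two admissible polynomials lies between two ratios of normal derivatives of Green functions (Theorem 3.3).
- For the Faber preconditioner of degree one these derivatives have a closed form, under a condition met by the parameters of [5] (Proposition 4.3).
- A Faber preconditioner of large degree achieves less than half of the factor $n+1$. A damped Neumann polynomial achieves all of it, up to a constant that is about $1.03$ for the parameters of [5] (Theorem 4.2).

The closest mathematical antecedents are the asymptotics of Christoffel functions on curves and arcs [2], which correspond to normal operators with a fixed spectral measure, and the Bernstein inequalities on arcs [8, 10], in which the two normal derivatives occur separately. From this literature we borrow localization by fast decreasing polynomials. The construction of polynomials by solving a $\bar\partial$-equation is also a known technique, based on [7].

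Section 2 describes the model problem. Section 3 proves the comparison theorem, Section 4 applies it to the Faber preconditioner, and Section 5 concludes. Two technical proofs are given in the appendices.

## 2. The model problem and the complex shifted Laplace preconditioner

We discretize $-\Delta u-k^2u$ on $(0,1)^d$, $d\ge2$, by central differences with meshsize $h$. The unknowns are indexed by $\{-R,\dots,R\}^d$. We fix $\nu=kh\in(0,2)$ and $\beta>0$ and let $R\to\infty$, so that $k$ is comparable to $R$.

At the boundary, the value at an exterior point is set to $\gamma$ times the value at its interior neighbour. Thus

$$Y=\operatorname{tridiag}(-1,2,-1)-\gamma\,(\mathbf e_{-R}\mathbf e_{-R}^T+\mathbf e_R\mathbf e_R^T),$$

$$A=h^{-2}(X-\nu^2I),\qquad A_\varepsilon=A-i\beta k^2I,$$

where $X$ is the Kronecker sum of $d$ copies of $Y$. The constant $\gamma$ is fixed, and we allow two cases.

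- *Dirichlet conditions:* $\gamma=0$.
- *Absorbing conditions:* $|\gamma|\le1$ and $\operatorname{Im}\gamma>0$.

The cell-centred second-order discretization of $\partial_nu-iku=0$ gives $\gamma=(2+i\nu)/(2-i\nu)$, and the one-sided discretization gives $\gamma=1/(1-i\nu)$. The right-hand side $b$ is the unit vector at the centre of the grid. For $d=2$ this is a version of model problem 3 in [5].

We have $B=f(X)$ with

$$f(x)=\frac{x-\nu^2}{x-\nu^2-i\beta\nu^2}.$$

Let $\Gamma=f([0,4d])$. This is an arc of $\partial D$ that has $0$ as an interior point and does not contain $1$. In the variable $\zeta=1-2z$ it is the arc $-2\alpha_2\le\arg\zeta\le2\alpha_1$ of the unit circle, where

$$\alpha_1=\arctan\frac1\beta,\qquad \alpha_2=\arctan\frac{4d/\nu^2-1}{\beta}.$$

Since $\operatorname{Im}(y^*Ay)\le0$, the Cayley transform $I-2B=-(A+i\varepsilon I)(A-i\varepsilon I)^{-1}$ is a contraction in the Euclidean norm. It is unitary if $\gamma=0$. The parallelogram law gives

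$$\|(I-B)y\|^2+\|By\|^2\le\|y\|^2. \tag{2.1}$$

We write $\|\cdot\|_E$ for the supremum norm on a set $E$. Positive constants $C,c$ may change from line to line and never depend on $R$ or $m$. The next lemma contains everything else we need about $B$. It is proved in Appendix A.

**Lemma 2.1.**

(a) *For every open $U\supset\Gamma$ there is $C$ such that $\|F(B)\|\le C\|F\|_U$ for all large $R$ and all $F$ analytic in $U$.*

(b) *For every $\eta>0$ there are $C,c$ such that*
$$\|p\|_\Gamma\le Ce^{\eta m}\|p(B)b\|$$
*whenever $p$ is a polynomial of degree at most $m$ and $1\le m\le cR^{3/2}$.*

(c) *For absorbing conditions, $\|(I-B)^m\|\le CRe^{-cm/R}$ for all large $R$ and all $m$.*

## 3. Comparison of two polynomial preconditioners

Write $q(z)=zs(z)$. Full GMRES for (1.1), with zero initial guess and in exact arithmetic, has the residual norms and iteration counts

$$r_m(s)=\min_{\deg Q\le m,\ Q(0)=1}\|Q(q(B))b\|,\qquad m_\delta(s)=\min\{m:r_m(s)\le\delta\}.$$

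### 3.1. Green functions and normal derivatives

For a compact set $K$, let $g_K$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus K$, extended by zero. If $K$ is connected and not a point, then $g_K$ is continuous and subharmonic in $\mathbb C$. The Bernstein–Walsh inequality states that $|Q|\le\|Q\|_Ke^{mg_K}$ for $\deg Q\le m$; see [11].

Suppose that $s$ has no zeros on $\Gamma$, and put

$$K_s=q(\Gamma),\qquad G_s=g_{K_s}\circ q,\qquad \ell(z)=\log|1-2z|.$$

The only zero of $q$ on $\Gamma$ is the simple zero at the origin. Hence, for every small disk $V$ about $0$,

$$q\text{ is injective on }V,\qquad V\cap q^{-1}(K_s)=V\cap\Gamma. \tag{3.1}$$

On each of the two sides $V_\pm=\{z\in V:\pm\ell(z)>0\}$, the function $G_s$ is therefore either zero or positive and harmonic. It vanishes on $\Gamma$, so each of the two restrictions extends harmonically across $\Gamma$ by reflection. This defines numbers $\kappa_\pm(s)\ge0$ with

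$$G_s(z)=\big(\kappa_\pm(s)+O(|z|)\big)\,|\ell(z)|,\qquad z\in V_\pm. \tag{3.2}$$

Set $\kappa(s)=\kappa_+(s)+\kappa_-(s)$. We call $s$ *admissible* if it has no zeros on $\Gamma$ and $\kappa_+(s)>0$.

For $s=1$, the number $\kappa(1)/(2\pi)$ is the equilibrium density of the arc at $\zeta=1$. The arc $\{e^{it}:|t|\le\alpha\}$ has the classical equilibrium density

$$\frac{\cos(t/2)}{2\pi\sqrt{\sin^2(\alpha/2)-\sin^2(t/2)}},$$

and the outer normal derivative of its Green function exceeds the inner one by $1$; see [8, 10]. Taking $\alpha=\alpha_1+\alpha_2$ and $t=\alpha_2-\alpha_1$ gives

$$\kappa(1)=\Lambda:=\frac{\cos\big((\alpha_2-\alpha_1)/2\big)}{\sqrt{\sin\alpha_1\sin\alpha_2}}>1,\qquad \kappa_+(1)=\frac{1+\Lambda}2. \tag{3.3}$$

**Lemma 3.1.** *Let $s$ have degree $n\ge1$ and no zeros on $\Gamma$.*

(a) *We have $\kappa_+(s)<(n+1)\kappa_+(1)$ and $\kappa(s)<(n+1)\kappa(1)$.*

(b) *Let $s(0)>0$, $a>0$, and $D_a=\{w:|w-a|\le a\}$. If $K_s\subset D_a$, then $\kappa_+(s)\ge s(0)/(2a)$. If $g_{K_s}=0$ on $D_a$, then $\kappa_+(s)\le s(0)/(2a)$ and $\kappa_-(s)=0$.*

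*Proof.* (a) The function $(n+1)g_\Gamma-G_s$ is bounded and superharmonic in the connected set $\mathbb C\setminus\Gamma$. It vanishes on $\Gamma$ and is positive at the zeros of $s$. It is therefore positive in $\mathbb C\setminus\Gamma$. Apply Hopf's lemma at $0$ in $V_+$ and in $V_-$.

(b) In the first case $g_{K_s}(w)\ge\log^+|1-w/a|$, and in the second case the reverse inequality holds. Insert $w=q(z)$ and let $z\to0$ along the real axis from either side. ∎

### 3.2. Comparison of the residuals

**Theorem 3.2.** *In the setting of Section 2, let $s$ and $\tilde s$ be admissible, and let*

$$t>\max\left\{\frac{\kappa_+(s)}{\kappa_+(\tilde s)},\ \frac{\kappa(s)}{\kappa(\tilde s)}\right\}.$$

*Then there are $m_0$ and $c>0$, independent of $R$, such that*

$$r_{\lceil tm\rceil}(\tilde s)<r_m(s)\qquad\text{for } m_0\le m\le cR^{3/2}.$$

*For Dirichlet conditions it suffices that $t>\kappa(s)/\kappa(\tilde s)$.*

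*Proof.* A tilde marks quantities belonging to $\tilde s$. We write $\tilde m=\lceil tm\rceil$ and $g=g_{K_{\tilde s}}$. Taking $c$ small forces $R$ to be large.

*Step 1: localizing the residual polynomial.* The interval $(\kappa_--t\tilde\kappa_-,\ t\tilde\kappa_+-\kappa_+)$ is nonempty because $t\tilde\kappa>\kappa$. Choose $\tau$ in it. For absorbing conditions its right endpoint is positive, and we choose $\tau>0$. Choose $\theta>0$ so small that $\tau+\theta/2$ also lies in the interval, and set

$$W(z)=G_s(z)+\tau\ell(z)+\theta\log|1-z|.$$

This function is continuous near $\Gamma$. The identity $|1-z|^2+|z|^2=(1+e^{2\ell(z)})/2$ implies

$$\log|1-z|\le\tfrac14\big(e^{2\ell(z)}-1\big)-\tfrac12|z|^2.$$

Together with (3.2) and the choice of $\tau+\theta/2$, this shows that

$$W<0\ \text{ on }\Gamma\setminus\{0\},\qquad W(z)\le tG_{\tilde s}(z)-\tfrac\theta2|z|^2\ \text{ in }V, \tag{3.4}$$

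if $V$ is a sufficiently small disk about $0$. We also require (3.1) for $\tilde q$.

Let $p=Q\circ q$ attain $r_m(s)$. Put $y=p(B)b$ and $\mu=\|p\|_\Gamma$, so that $\|y\|\le1\le\mu$. Define

$$F(z)=(1-2z)^{\lfloor\tau m\rfloor}(1-z)^{\lceil\theta m\rceil}p(z).$$

Then $F(0)=1$. In a fixed neighbourhood of $\Gamma\cup\overline V$, the function $F$ is analytic and, by the Bernstein–Walsh inequality,

$$|F|\le C\mu e^{mW}. \tag{3.5}$$

*Step 2: approximating $F$ by a polynomial in $\tilde q$.* Choose $a>0$ such that $\{|w|\le3a\}\subset\tilde q(V)$ and $|\tilde q|>3a$ on $\Gamma\setminus V$. Let $Z$ be the inverse of $\tilde q|_V$. Take a smooth function $\chi$ that equals $1$ for $|w|\le a$ and $0$ for $|w|\ge2a$, and let $H(w)=\chi(w)F(Z(w))$, extended by zero.

The derivative $\bar\partial H$ is supported in $a\le|w|\le2a$, where $|Z|$ is bounded below. By (3.4) and (3.5), there is $c_0>0$ with

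$$|\bar\partial H|\le C\mu e^{-c_0m}e^{\tilde mg}.$$

Hörmander's theorem [7, Theorem 4.4.2] states that, for $\varphi$ subharmonic in $\mathbb C$, the equation $\bar\partial u=\omega$ has a solution with

$$\int_{\mathbb C}|u|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int_{\mathbb C}|\omega|^2e^{-\varphi},$$

provided that the right-hand side is finite. We take $\omega=\bar\partial H$ and $\varphi=2\tilde mg$. The right-hand side is then at most $C\mu^2e^{-2c_0m}$.

The function $\tilde Q=H-u$ is entire. Since $g(w)=\log|w|+O(1)$, the function $|\tilde Q|^2|w|^{-2\tilde m-4}$ is integrable near infinity. Hence $\tilde Q$ is a polynomial of degree at most $\tilde m$.

Choose $r>0$ such that $(t+1)g\le c_0/2$ within distance $2r$ of $K_{\tilde s}$. On this set, the $L^2$ norm of $u$ and the supremum of $|\bar\partial u|$ are at most $C\mu e^{-c_0m/2}$. The Cauchy–Pompeiu formula, averaged over circles of radii between $r/2$ and $r$, gives $|u|\le C\mu e^{-c_0m/2}$ within distance $r$ of $K_{\tilde s}$.

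By compactness and (3.4), $\Gamma$ has a neighbourhood $U$, independent of $m$, on which (3.5) holds and such that

- $\tilde q(U)$ lies within distance $r$ of $K_{\tilde s}$;
- $|\tilde q|>2a$ on $U\setminus V$;
- $W$ is bounded above by a negative constant on $\{z\in U:|\tilde q(z)|\ge a\}$.

On $U$ we have $H\circ\tilde q=(\chi\circ\tilde q)F$. Consequently, for some $c_1>0$,

$$E:=\tilde Q\circ\tilde q-F=(\chi\circ\tilde q-1)F-u\circ\tilde q\quad\text{satisfies}\quad\|E\|_U\le C\mu e^{-c_1m}. \tag{3.6}$$

*Step 3: comparing the residuals.* The polynomial $\tilde Q-E(0)$ has the value $1$ at $0$. Moreover, $(I-2B)^{\lfloor\tau m\rfloor}$ is a contraction, because either $\tau>0$ or $I-2B$ is unitary. Lemma 2.1(a), (3.6), and (2.1) now give

$$r_{\tilde m}(\tilde s)\le\|(I-B)y\|+C\mu e^{-c_1m}\le\|y\|-\frac{\|By\|^2}{2\|y\|}+C\mu e^{-c_1m}. \tag{3.7}$$

Here $y\ne0$ by Lemma 2.1(b).

Let $\eta=c_1/8$. Apply the Bernstein–Walsh inequality to $zp(z)$ on a small fixed circle about $0$, and the maximum principle to $p$ inside that circle. On the rest of $\Gamma$, divide by $z$. This gives $\mu\le Ce^{\eta m}\|zp\|_\Gamma$. Since $zp$ has degree $O(m)$, Lemma 2.1(b) gives $\|zp\|_\Gamma\le Ce^{\eta m}\|By\|$ for $m\le cR^{3/2}$. Using $\|y\|\le\mu$, we obtain

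$$\frac{\|By\|^2}{\|y\|}\ge C^{-1}\mu e^{-c_1m/2}.$$

For large $m$, the right-hand side of (3.7) is therefore smaller than $\|y\|=r_m(s)$. ∎

For Dirichlet conditions, exchanging $s$ and $\tilde s$ shows that the threshold $\kappa(s)/\kappa(\tilde s)$ is exact.

### 3.3. Comparison of the iteration counts

From now on the boundary conditions are absorbing. Limits of iteration counts are taken along an arbitrary sequence with

$$k\to\infty,\qquad\delta\to0,\qquad\log(1/\delta)=o(\sqrt k). \tag{3.8}$$

This includes $\delta=k^{-a}$ for every $a>0$, as well as tolerances that decrease arbitrarily slowly.

**Theorem 3.3.** *For absorbing conditions and fixed admissible polynomials $s,\tilde s$, every limit point of $m_\delta(\tilde s)/m_\delta(s)$ under (3.8) lies in the closed interval with endpoints*

$$\frac{\kappa_+(s)}{\kappa_+(\tilde s)}\qquad\text{and}\qquad\frac{\kappa(s)}{\kappa(\tilde s)}.$$

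*Proof.* By Lemma 2.1(c), $r_m(1)\le\delta$ for $m=\lceil CR\log(CR/\delta)\rceil=o(R^{3/2})$. Theorem 3.2 for the pair $(1,s)$ then gives $m_\delta(s)=o(R^{3/2})$.

Since $0\in\Gamma$, Lemma 2.1(b) bounds $r_m(s)$ away from zero for fixed $m$ and large $R$. Thus $m_\delta(s)\to\infty$.

Theorem 3.2 therefore applies with $m=m_\delta(s)$ and gives $m_\delta(\tilde s)\le\lceil t\,m_\delta(s)\rceil$ for every $t$ above both endpoints. Exchanging $s$ and $\tilde s$ gives the lower bound. ∎

The iteration uses $(n+1)m_\delta(s)$ CSL solves. Theorem 3.3 and Lemma 3.1(a) show that this number always increases by a constant factor.

**Corollary 3.4.** *For absorbing conditions and every fixed admissible $s$ of degree $n\ge1$, we have $\liminf\,(n+1)m_\delta(s)/m_\delta(1)>1$ under (3.8).*

## 4. The Faber preconditioner

We recall the construction in [5, Section 3]. Let $0<\phi<2\pi$, $P=\tan(\phi/4)+1/\cos(\phi/4)$, and $1\le\sigma<P$. Put

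$$\rho=\frac P\sigma,\qquad N=\frac{\rho+\rho^{-1}}2,\qquad M=\frac{\sigma^2-1}{2\sigma\tan(\phi/4)}.$$

Then $0\le M<1<N<\rho$. The bratwurst set with opening $\phi$ and thickness $\sigma$ has the exterior map $\psi$ and the Faber polynomials $F_j$ given by

$$\psi(w)=\frac{w^2+2Nw+1}{2(N-M)w+2(1-MN)},\qquad\frac{w\psi'(w)}{\psi(w)-z}=\sum_{j\ge0}\frac{F_j(z)}{w^j}. \tag{4.1}$$

By [5, Theorem 3.3], the truncated Faber series of $1/z$ is

$$s_n(z)=2v\sum_{j=0}^n\frac{F_j(z)}{(-\rho)^j},\qquad v:=\frac{\rho-M}{2\rho}=\frac{P^2-\sigma^2}{2(P^2-1)}\in\left(0,\tfrac12\right]. \tag{4.2}$$

The second expression for $v$ follows from $2\tan(\phi/4)=P-P^{-1}$.

### 4.1. Large degree

The following proposition is proved in Appendix B.

**Proposition 4.1.** *Fix $\phi$ and $\sigma$. The polynomials $s_n$ are admissible, $\kappa_-(s_n)=0$ for large $n$, and $\kappa_+(s_n)/(n+1)\to v$.*

We compare $s_n$ with the damped Neumann polynomial

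$$\hat s_{n,\omega}(z)=\frac{1-(1-\omega z)^{n+1}}z,\qquad0<\omega<2,$$

which gives the preconditioner $EX_\omega(n+1)$ of [1]. Since $|1-\omega z|<1$ on $D\setminus\{0\}$, it has no zeros in $D$. Lemma 3.1(b) with $a=1$ shows that it is admissible, with

$$\kappa_+(\hat s_{n,\omega})\ge(n+1)\omega/2. \tag{4.3}$$

**Theorem 4.2.** *Consider the problem of Section 2 with absorbing conditions. Fix $\phi$, $\sigma$, and $\eta>0$. There are $n_0$ and $\omega\in(0,2)$ such that the following statements hold under (3.8) for each fixed $n\ge n_0$.*

(a) *Every limit point of the ratio of CSL solves, $(n+1)m_\delta(s_n)/m_\delta(1)$, lies in*
$$\left[\frac{1+\Lambda}{2v}-\eta,\ \frac\Lambda v+\eta\right],\qquad\text{where }\frac{1+\Lambda}{2v}>2.$$

(b) *The damped Neumann polynomial satisfies*
$$\limsup\frac{m_\delta(\hat s_{n,\omega})}{m_\delta(s_n)}\le v+\eta.$$

(c) *Arbitrary polynomials $s$ of degree at most $n$, which may depend on $k$ and $\delta$, satisfy*
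$$\liminf\frac{m_\delta(s)}{m_\delta(s_n)}\ge\frac v\Lambda-\eta.$$

*Proof.* Part (a) follows from Theorem 3.3 for the pair $(1,s_n)$, from (3.3), and from Proposition 4.1.

For large $n$ we have $\kappa(s_n)=\kappa_+(s_n)$. By Theorem 3.3 and (4.3), the upper limit in (b) is then at most $2\kappa_+(s_n)/((n+1)\omega)$. This tends to $2v/\omega$, so it suffices to take $\omega$ close to $2$.

For (c), every residual polynomial $Q\circ q$ with $\deg Q\le m$ has degree at most $(n+1)m$. Hence $m_\delta(1)\le(n+1)m_\delta(s)$. Combine this with the upper bound in (a), applied with a smaller $\eta$. ∎

By (4.2), $v$ decreases strictly with the thickness $\sigma$, and at $\sigma=1$ it equals $\frac12$ for every opening $\phi$. This is a rigorous large-degree counterpart of an observation in [5, Section 3.7], made there for degree two in one dimension: $\sigma$ close to $1$ is best, and the angle matters less.

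### 4.2. Degree one

By [5, Appendix B], $s_1$ is a positive multiple of $z_1-z$, where

$$z_1=\frac{2N+\rho+(MN-1)/(N-M)}{2(N-M)}>1.$$

**Proposition 4.3.** *Suppose that $z_1=1+\cos\alpha$ with $0<\alpha<\pi/2$ and $\pi-\alpha\le2\min\{\alpha_1,\alpha_2\}$. Then*

$$\kappa_-(s_1)=0,\qquad\kappa_+(s_1)=\frac\pi\alpha\tan\frac\alpha2.$$

*Proof.* Since $q(z)=q(z_1-z)$, we have $q^{-1}(K_{s_1})=\Gamma\cup(z_1-\Gamma)$, and $G_{s_1}$ is twice the Green function of this set. The circles $\partial D$ and $z_1-\partial D$ meet at $\zeta=e^{\pm i(\pi-\alpha)}$. By the hypothesis, the set $\Gamma\cup(z_1-\Gamma)$ contains the boundary of $D\cup(z_1-D)$. The two sets therefore have the same Green function. In particular, $\kappa_-(s_1)=0$.

In the variable $x=\zeta+\cos\alpha$, the two disks are $|x\pm\cos\alpha|\le1$. The map $\xi=(x-i\sin\alpha)/(x+i\sin\alpha)$ takes the exterior of their union onto the sector $|\arg\xi|<\alpha$ and sends $\infty$ to $1$. Hence

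$$G_{s_1}=2\log\left|\frac{1+\xi^{\pi/(2\alpha)}}{1-\xi^{\pi/(2\alpha)}}\right|.$$

At $\zeta=1$ we have $\xi=e^{-i\alpha}$ and $|d\xi/d\zeta|=\tan(\alpha/2)$. The normal derivative there is $2\cdot\frac\pi{2\alpha}\tan\frac\alpha2$. ∎

**Example 4.4.** Model problem 3 in [5] uses $d=2$, $\beta=\frac12$, twelve points per wavelength ($\nu=\pi/6$), $\phi=\pi/2$, and $\sigma=1.005$. Our formulas give

$$\Lambda\approx1.0313,\qquad z_1\approx1.2758,\qquad\kappa_+(s_1)\approx1.8329,\qquad v\approx0.4960.$$

The hypothesis of Proposition 4.3 holds, since $\pi-\alpha\approx1.85$ and $2\min\{\alpha_1,\alpha_2\}\approx2.21$.

By Theorem 3.3, every limit point of $m_\delta(s_1)/m_\delta(1)$ lies in $[0.554,\,0.563]$. The saving is thus between 43.7% and 44.6%. For comparison, [5, Table 4.6] shows savings of 42.9%, 44.4%, and 39.7% at $k=80$, $110$, and $140$. Those runs use multigrid for the CSL and are not covered by our theorems.

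For large fixed degree, Theorem 4.2 gives the following limits.

- The Faber preconditioner uses between 2.04 and 2.08 times as many solves as the CSL alone.
- A damped Neumann polynomial of the same degree needs less than 0.497 times as many iterations as the Faber preconditioner.
- No polynomial of that degree needs less than 0.48 times as many.

## 5. Conclusions

For our model problem, the asymptotic effect of a fixed admissible polynomial preconditioner on full GMRES is governed by two normal derivatives of a Green function. At large degree, the iteration count of the Faber preconditioner can be reduced by a factor approaching $1/v\ge2$. This is the best possible improvement up to the factor $\Lambda$, which tends to one as $\beta\to0$.

For absorbing conditions we obtain an interval of possible limits, and we do not prove that the ratio of iteration counts converges. In Example 4.4, the intervals comparing the Faber preconditioner with the CSL alone have relative width below 2%. Our results do not cover restarts, inexact CSL solves, variable wavenumbers, one space dimension, or degrees that grow with $k$.

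## Appendix A. Proof of Lemma 2.1

**Part (a).** Let $Y_0$ be the Hermitian matrix obtained for $\gamma=0$, and let $J=[\mathbf e_{-R},\mathbf e_R]$. For $\operatorname{dist}(x,[0,4])\ge r>0$, write $x=2-\xi-\xi^{-1}$ with $|\xi|\le\xi_r<1$. The resolvent $G=(Y_0-x)^{-1}$ has norm at most $1/r$. With $L=2R+1$, the diagonal and off-diagonal entries of $J^TGJ$ are

$$\frac{\xi(1-\xi^{2L})}{1-\xi^{2L+2}}\qquad\text{and}\qquad\frac{\xi^L(1-\xi^2)}{1-\xi^{2L+2}}.$$

Thus $J^TGJ\to\xi I$ uniformly. Since $|\gamma|\le1$, the formula

$$(Y-x)^{-1}=G+\gamma GJ(I-\gamma J^TGJ)^{-1}J^TG$$

bounds the resolvent of $Y$ uniformly for these $x$ and all large $R$.

Now apply Cauchy's formula in each variable to $\Phi(x_1+\dots+x_d)$, on the curves $\operatorname{dist}(x_i,[0,4])=r$ with $r$ small. For every open $\Omega\supset[0,4d]$ and all large $R$, this gives

$$\|\Phi(X)\|\le C\|\Phi\|_\Omega\qquad\text{for }\Phi\text{ analytic in }\Omega. \tag{A.1}$$

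Take $\Phi=F\circ f$.

**Part (b).** *Step 1: eigenvalues seen by the source.* Let $\mathcal Z$ consist of $0$, $2d$, $4d$, and, if $\gamma=e^{i\theta_0}$ with real $\theta_0$, the point $d(2-2\cos\theta_0)$. Fix a compact interval $\mathcal I\subset[0,4d]\setminus\mathcal Z$. We claim that for large $R$ and each $x\in\mathcal I$, there is an eigenvalue $\lambda$ of $X$ with

$$|\operatorname{Re}\lambda-x|\le CR^{-3/2},\qquad|\operatorname{Im}\lambda|\le C/R,\qquad|p(f(\lambda))|\le CR^{d/2}\|p(B)b\| \tag{A.2}$$

for all polynomials $p$.

The vector $(\cos j\theta)_{|j|\le R}$ is an eigenvector of $Y$ with eigenvalue $2-2\cos\theta$ if $\cos((R+1)\theta)=\gamma\cos(R\theta)$. This equation can be written as

$$e^{2iR\theta}=\frac{\gamma-e^{-i\theta}}{e^{i\theta}-\gamma}.$$

Near the interval $\mathcal I'=\{\theta\in(0,\pi):d(2-2\cos\theta)\in\mathcal I\}$, the right-hand side is analytic and nonzero. Write it as $e^{2i\vartheta(\theta)}$.

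By the contraction principle, the equation $\theta=\xi+\vartheta(\theta)/R$ has a solution $\theta_R(\xi)=\xi+O(1/R)$ that is analytic in a fixed complex neighbourhood of $\mathcal I'$. Then

$$\lambda_R(\xi):=2-2\cos\theta_R(\xi)=2-2\cos\xi+O(1/R),$$

and this estimate may be differentiated. For $\xi\in(\pi/R)\mathbb Z$ near $\mathcal I'$, the number $\lambda_R(\xi)$ is an eigenvalue of $Y$.

Choose such a $\xi$ for which $x-d\operatorname{Re}\lambda_R(\xi)$ is $O(1/R)$ and has the sign of $\cos\xi$. Since $2d\notin\mathcal I$, $|\cos\xi|$ is bounded below. Consider the eigenvalues

$$\lambda^{(j)}=\lambda_R(\xi+\pi j/R)+\lambda_R(\xi-\pi j/R)+(d-2)\lambda_R(\xi),\qquad0\le j\le C_0\sqrt R,$$

of $X$. By Taylor's formula,

$$\operatorname{Re}(\lambda^{(j)}-\lambda^{(0)})=(2\cos\xi+o(1))(\pi j/R)^2,\qquad|\lambda^{(j+1)}-\lambda^{(j)}|\le C(j+1)/R^2.$$

If $C_0$ is large, the real parts pass $x$ in steps of size $O(R^{-3/2})$. This proves the first two estimates in (A.2).

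The corresponding tensor product eigenvector $u$ has central entry $1$. Its entries are bounded because $\operatorname{Im}\theta_R=O(1/R)$. Since $X^T=X$, we have $u^Tp(B)b=p(f(\lambda))$, which proves the third estimate.

*Step 2: interpolation.* Let $\Phi=p\circ f$, normalized so that $\|p\|_\Gamma=|\Phi(x_0)|=1$ with $x_0\in[0,4d]$. By continuity of $g_\Gamma$ and the Bernstein–Walsh inequality, there is $r=r(\eta)\in(0,1)$ such that $\Phi$ is analytic and $|\Phi|\le e^{\eta m}$ within distance $10r$ of $[0,4d]$.

The set $\mathcal Z$ has at most four points. Hence $[x_0-r,x_0+r]\cap[0,4d]$ contains an interval of length $r/15$ at distance at least $r/15$ from $\mathcal Z$. On it, (A.2) holds with constants independent of $x_0$.

Take $L=\lceil\eta m\rceil+1$ points in this interval with spacing $r/(15L)$, and replace them by the eigenvalues $\lambda_1,\dots,\lambda_L$ from (A.2). If $1\le m\le cR^{3/2}$ with $c$ small, then

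$$|\lambda_i-x_0|\le2r,\qquad|\lambda_i-\lambda_j|\ge|i-j|\,r/(30L).$$

Interpolate $\Phi$ at these nodes. Hermite's remainder formula on the circle $|x-x_0|=10r$ bounds the error at $x_0$ by $e^{\eta m}4^{-L}\le\frac14$. The moduli of the Lagrange basis polynomials at $x_0$ sum to at most

$$\sum_{i=1}^L\frac{(60L)^{L-1}}{(i-1)!\,(L-i)!}=\frac{(120L)^{L-1}}{(L-1)!}\le e^{6L}.$$

With (A.2), we conclude that

$$1\le CR^{d/2}e^{6\eta m}\|p(B)b\|. \tag{A.3}$$

*Step 3: removing the power of $R$.* Put $R'=C_1m$ with a large integer $C_1$. If $R\le R'$, then (A.3) already gives $1\le Ce^{7\eta m}\|p(B)b\|$.

Let $R>R'$, and mark the problem of size $R'$ by a prime. Truncating the Chebyshev series of $\Phi$ gives a polynomial $\Pi$ of degree less than $R'$ with $|\Phi-\Pi|\le Ce^{\eta m-cR'}$ in a fixed neighbourhood of $[0,4d]$. The vectors $\Pi(X)b$ and $\Pi(X')b'$ do not involve the boundary rows, so they have equal norms. By (A.1),

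$$\|p(B')b'\|\le\|p(B)b\|+Ce^{\eta m-cR'}.$$

Insert this into (A.3) for $R'$. The resulting error term is $C(C_1m)^{d/2}e^{7\eta m-cC_1m}$, with $C,c$ independent of $C_1$. It is at most $\frac12$ for all $m\ge1$ if $C_1$ is large. Again $1\le Ce^{7\eta m}\|p(B)b\|$. Since $\eta$ is arbitrary, (b) follows.

**Part (c).** We use a discrete form of the classical Rellich–Morawetz multiplier argument. Let $\mathcal I\subset(0,4)$ be a compact interval with $\nu^2$ in its interior. Suppose that $(X-x)u=w$ with $x\in\mathcal I$, and put $\Theta=\|w\|\|u\|+\|w\|^2$.

The imaginary part of $u^*w$ bounds the squared norm of $u$ on the layer $\max_i|j_i|=R$ by $C\Theta$. Each point of the next layer, $\max_i|j_i|=R-1$, has a neighbour in the outer layer whose other grid neighbours all lie in the outer layer. The equations at these neighbours give the same bound for the next layer.

Extend $u$ and $w$ by zero to $\mathbb Z^d$. Let $S_i$ be the shift $(S_iu)_j=u_{j+\mathbf e_i}$, and define

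$$\mathcal H=\sum_i(2-S_i-S_i^*),\qquad\mathcal V=\sum_i\big((j_i+\tfrac12)S_i-(j_i-\tfrac12)S_i^*\big).$$

Then $(\mathcal H-x)u=w+w_1$, where $w_1$ is supported on the outer layer and its exterior neighbours, and $\|w_1\|^2\le C\Theta$. On the support of $w_1$, the vector $\mathcal Vu$ involves only the two layers just estimated. Since $\mathcal V$ is skew-symmetric,

$$\langle[\mathcal H,\mathcal V]u,u\rangle=2\operatorname{Re}\langle\mathcal Vu,w+w_1\rangle\le CR\,\Theta.$$

The commutator $[\mathcal H,\mathcal V]=-\sum_i(S_i-S_i^*)^2$ has the symbol $4\sum_i\sin^2\theta_i$. Where this symbol vanishes, the symbol of $\mathcal H$ lies in $4\mathbb Z$, and hence outside $\mathcal I$. By compactness and Parseval's identity,

$$c\|u\|^2\le\langle[\mathcal H,\mathcal V]u,u\rangle+\|(\mathcal H-x)u\|^2\le CR\,\Theta.$$

Thus $\|(X-x)^{-1}\|\le CR$. With $x_*=\nu^2(1+i\beta)$ we have

$$B-f(x)=-\frac{i\beta\nu^2}{x-x_*}(X-x)(X-x_*)^{-1},$$

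so $\|(B-z)^{-1}\|\le CR$ on $f(\mathcal I)$. By a Neumann series, a bound of this form holds within distance $c/R$ of $f(\mathcal I)$.

Now let $|1-z|\ge1-c/R$. If $\operatorname{dist}(z,D)\ge c/R$, then $\|(B-z)^{-1}\|\le R/c$, because $I-2B$ is a contraction. Otherwise, since $D\subset\{|1-z|\le1\}$, the point $z$ lies within $c/R$ of some $z'\in\partial D$. This point satisfies $|z'|^2=1-|1-z'|^2\le4c/R$, so $z'\in f(\mathcal I)$ for large $R$. In both cases $\|(B-z)^{-1}\|\le CR$. Cauchy's formula for $(1-z)^m$ on the circle $|1-z|=1-c/R$ proves (c). ∎

## Appendix B. Proof of Proposition 4.1

Define

$$T(x)=\frac{(N-M)x}{\rho-Mx}+\frac{(N^2-1)x^2}{(\rho-Nx)(\rho-Mx)}=\frac{(N-M)\,x\,(\rho-Sx)}{(\rho-Nx)(\rho-Mx)},\qquad S=\frac{1-MN}{N-M}.$$

The inequalities $0\le M<1<N$ imply $|S|<1$. The first expression shows that the coefficients of $x,x^2,\dots$ in $T$ are positive. The second shows that

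$$\frac{xT'(x)}{T(x)}=1+\sum_{j\ge1}(N^j+M^j-S^j)(x/\rho)^j$$

has positive coefficients. Both series converge for $|x|<\rho/N$. Since $2N\rho=\rho^2+1$,

$$1-T(x)=\frac{(1-x)(\rho^2-x)}{(\rho-Nx)(\rho-Mx)},\qquad T(1)=1,\qquad T'(1)=\frac1v. \tag{B.1}$$

It follows that $\psi(-\rho/x)=\frac12(1-1/T(x))$. With $\zeta=1-2z$, formulas (4.1) and (4.2) become

$$\sum_{n\ge0}s_n(z)x^n=\frac{2v}{1-x}\cdot\frac{xT'(x)}{T(x)}\cdot\frac1{1-\zeta T(x)}. \tag{B.2}$$

*An outer disk.* Write $s_n(z)=\sum_{j=0}^ne_j\zeta^j$ and $e_{n+1}=0$. By (B.2), $e_j-e_{j+1}$ is the coefficient of $x^n$ in

$$2v\,\frac{xT'}T\,T^j\,\frac{1-T}{1-x}.$$

The coefficients of $(1-T)/(1-x)$ are the positive tails of the series for $T(1)$. Hence $e_j>e_{j+1}$ for $0\le j\le n$. Also $e_0\le2vT'(1)=2$. The identity

$$q_n(z):=zs_n(z)=\frac12\sum_{j=0}^n(e_j-e_{j+1})(1-\zeta^{j+1}),$$

familiar from the Eneström–Kakeya theorem, shows that $q_n(D)\subset D_1$ and that $\operatorname{Re}q_n>0$ on $D\setminus\{0\}$. Since $s_n(0)>0$, Lemma 3.1(b) shows that $s_n$ is admissible and

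$$\kappa_+(s_n)\ge s_n(0)/2. \tag{B.3}$$

*A scaling limit.* Fix $r\in(1,\rho/N)$. By (B.1) and Rouché's theorem, for $\zeta$ near $1$ the function $1-\zeta T$ has exactly one zero $x_\zeta$ in $|x|\le r$, and

$$x_\zeta=1+v(1-\zeta)+O(|1-\zeta|^2).$$

Taking the residues at $1$ and $x_\zeta$ in Cauchy's formula for the coefficients of (B.2), we obtain

$$1-q_n(z)=\frac{v(1-\zeta)}{x_\zeta-1}\,x_\zeta^{-n}+O(r^{-n}),$$

uniformly for $\zeta$ near $1$. The singularity at $\zeta=1$ is removable. Therefore

$$\Psi_n(y):=1-q_n\Big(\frac{1-e^{iy/(vn)}}2\Big)\longrightarrow e^{iy}$$

locally uniformly in $\mathbb C$. Differentiation at $y=0$ gives

$$s_n(0)/(2n)\to v. \tag{B.4}$$

*An inner disk.* For large $n$, the curve $\Psi_n([-4,4])$ lies in $1-K_{s_n}$. We have $\Psi_n(0)=1$ and $\Psi_n(-y)=\overline{\Psi_n(y)}$ for real $y$, and all derivatives of $\Psi_n$ converge. The curve therefore contains a closed polar graph

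$$\varrho_n(\vartheta)e^{i\vartheta},\qquad|\vartheta|\le\pi,$$

where $\varrho_n$ is even, $\varrho_n(0)=1$, and $\varrho_n''\to0$ uniformly. In particular, $\varrho_n(\vartheta)\ge1-o(1)\vartheta^2$.

Fix $a\in(\frac12,1)$. The boundary of the disk $1-D_a$ has polar radius at most $1-(1-a)(1-\cos\vartheta)$. For large $n$ the graph thus encloses this disk, and so $g_{K_{s_n}}=0$ on $D_a$. Lemma 3.1(b) gives

$$\kappa_-(s_n)=0,\qquad\kappa_+(s_n)\le s_n(0)/(2a).$$

Combine this with (B.3) and (B.4), and let $a\to1$. ∎
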